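# Unbiased Resampling with Whole-Record Competitive Guarantees for Particle MCMC in Multiple Change-point Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Particle MCMC for change-point models relies on a resampling scheme that is optimal for a single step. We study optimality over the whole record. The cost of a scheme is the relative entropy between the extended target of particle MCMC and its ideal counterpart, averaged over data drawn from the model. The benchmark is the best unbiased on-line scheme with $N$ particles, designed with full knowledge of the model. We give an $N$-particle scheme that sees only the current weights and is within a factor $N$ of this benchmark, for every change-point model and every record length. For general finite hidden chains the factor is $2N-1$. A second scheme, with $4N^2$ particles, is within a constant factor, up to an additive cost per observation that is polynomially small in $N$. No mixing assumption is used. When time-dependent hazards are allowed, a constant factor requires polynomially more particles for any scheme that does not know the future dynamics, and the Fearnhead–Clifford scheme admits no factor independent of the record length.

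## 1 Introduction

The exact filtering recursions for a Bayesian multiple change-point model cost order $T^2$ on a record of length $T$. Fearnhead and Liu [2007] reduce this to order $NT$ by retaining $N$ candidates for the latest change-point. Whiteley, Andrieu and Doucet, cited below as [WAD], turn that filter into particle marginal Metropolis–Hastings (PMMH) and particle Gibbs (PG) samplers for the change-points and a global parameter. Their theorems concern validity, and their evidence for efficiency is empirical. This leaves a basic design question: how should a fixed budget of particles be spent?

The accepted answer is the optimal resampling of Fearnhead and Clifford [2003], which minimises the squared error of the weights at the current step. Other optimality results are also local in time, for example those of Li et al. [2022] for stratification and Duran-Martin [2026] for beam search. Bounds over many steps usually assume mixing or contraction [Cérou et al., 2011, Weare and Webber, 2023], and do not compare a scheme with the best possible one. Yang et al. [2026] illustrate how pruning discards change-points that later become probable. They respond by merging candidates, which gives a biased approximation.

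The best unbiased scheme for a whole record solves a control problem on the space of weight vectors, and it depends on all the future dynamics. We show that it can nevertheless be approximated without looking at those dynamics. Let $J$ be the relative entropy cost defined in section 3.2, which is an average over data drawn from the model. Let $J_N^*$ be its infimum over unbiased on-line schemes with $N$ particles.

- *Dirichlet resampling* with $N$ particles satisfies $J\le NJ_N^*$ in every change-point model, and $J\le(2N-1)J_N^*$ for every finite hidden chain.
- *Restart resampling* with $M=4N^2$ particles satisfies $J\le 2(1+r)J_N^*+TM^{-r}$ for all $r\ge0$.
- Over change-point models with time-dependent hazards, no $M$-particle scheme that is ignorant of the future dynamics has a factor below $\log(N/2)/\{2\log(8M/N)\}$, for $M\ge N\ge2$.
- In some time-dependent change-point models, the Fearnhead–Clifford likelihood estimate is usually zero with any prescribed $M=o(T/\log T)$, while Dirichlet resampling with a fixed $N$ is asymptotically exact.

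To our knowledge these are the first guarantees of this kind for unbiased resampling. Dirichlet resampling deliberately adds noise to the weights of the survivors. The proof shows that the value function of the optimal scheme must be curved in some directions, and that noise spread evenly over all directions finds them.

The form of comparison is the competitive analysis of Sleator and Tarjan [1985]. Spreading the cost evenly over the stored items recalls the harmonic caching rule of Raghavan and Snir [1994]. Our value function uses concavification, as in Aumann and Maschler [1995].

Sections 2 and 3 set up the model, the filters and their cost. Section 4 gives the two schemes and section 5 states the results. Section 6 contains two examples. The proofs for section 5 are in the appendix.

## 2 Multiple Change-point Model

Let $X_0=0$, and let $X_n$ take values in a finite set $E_n$. We assume that the states and observations have joint density

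$$p(x_{1:T},y_{1:T})=\prod_{n=1}^TK_n(x_{n-1},x_n),\qquad \sum_{x'}\int K_n(x,x')\,dy_n=1. \tag{1}$$

The nonnegative matrix $K_n$ depends measurably on $y_{1:n}$, and $dy_n$ is a $\sigma$-finite measure. We call (1) a *finite hidden chain*. The dependence on a global parameter $\theta$ is suppressed until it is needed.

In a *change-point model*, $X_n\in\{0,\dots,n-1\}$ is the latest change-point before time $n$, so that $K_n(x,x')=0$ unless $x'\in\{x,n-1\}$. The model of [WAD] has $K_n(x,x')=f_n^\theta(x'|x)g_n^\theta(x')$, where $f_n^\theta$ comes from a renewal prior and $g_n^\theta$ is the predictive density within a segment. We also allow hazards and predictive densities that depend on time or vanish.

For a nonnegative row vector $w$, let $|w|$ be its total mass. Call $w$ *$N$-sparse* if it has at most $N$ nonzero entries. We write

$$H(w)=\sum_xw(x)\log\frac{|w|}{w(x)},\qquad D(w\|a)=\sum_xw(x)\log\frac{w(x)}{a(x)}.$$

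The entropy $H$ is continuous, concave and homogeneous of degree one. The unit mass at $x$ is $\delta_x$.

## 3 Computational Methods

### 3.1 Unbiased Sparse Filters

A *scheme of width $N$* starts from $w_0=\delta_0$. At time $n$ it forms $a_n=w_{n-1}K_n$ and draws a random variable $S_n$ from a law $\psi_n(\cdot\,|y_{1:n},S_{1:n-1})$. It then computes from $(y_{1:n},S_{1:n})$ a nonnegative $N$-sparse vector $w_n$ such that

$$\mathbb E_\psi[w_n\mid y_{1:n},S_{1:n-1}]=a_n. \tag{2}$$

A scheme may use the entire model and unlimited computation, but it may not use future observations. It is *model-free* if its actions up to time $n$ do not depend on $K_{n+1},\dots,K_T$.

The Fearnhead–Clifford scheme finds $\alpha$ with $\sum_x\min\{1,a_n(x)/\alpha\}=N$. It retains exactly $N$ states, including $x$ with probability $\min\{1,a_n(x)/\alpha\}$, and gives a retained state the weight $\max\{a_n(x),\alpha\}$. The version in [WAD] computes the weight of the new change-point before discarding a state, and so has width $N+1$ in our sense.

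Put $\ell_n=w_n/a_n$, with $0/0=0$, and define

$$\gamma(x_{1:T})=p(x_{1:T},y_{1:T})\prod_{n=1}^T\ell_n(x_n),\qquad \hat p(y_{1:T})=\sum_{x_{1:T}}\gamma(x_{1:T})=|w_T|.$$

By (2), $\mathbb E_\psi\gamma=p(\cdot\,,y_{1:T})$. Backward sampling draws from $\gamma/\hat p$. It chooses $X_T$ in proportion to $w_T$, and then each $X_n$ in proportion to $w_n(\cdot)K_{n+1}(\cdot\,,X_{n+1})$.

The *conditional filter*, given a reference path $x_{1:T}$, draws $S_n$ from the probability law $\ell_n(x_n)\psi_n$ instead of $\psi_n$.

### 3.2 Particle MCMC and the Cost of a Scheme

PMMH uses $\hat p$ in place of the likelihood. PG runs the conditional filter, samples a path backwards, and updates $\theta$ given that path. Dropping the time subscripts, both are based on the extended target

$$\Pi_y(x,ds)=\frac{\gamma(x)\,\psi(ds|y)}{p(y)}. \tag{3}$$

This is the construction of Andrieu et al. [2010] and of equation (13) in [WAD]. Finke et al. [2026] give a general account of conditional resampling.

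For the exact filter, (3) is the product $p(x|y)\psi(ds|y)$. We therefore define the *cost* of a scheme as

$$J=\int p(y)\,\mathrm{KL}\big(\Pi_y\,\big\|\,p(\cdot|y)\otimes\psi(\cdot|y)\big)\,dy,$$

and let $J_N^*$ be its infimum over all schemes of width $N$. Proposition 1 below shows that $J$ controls both samplers.

The cost is additive in time. For a function $\phi$ of $(y_{1:n},S_{1:n})$, write $\langle\phi\rangle_n=\int\mathbb E_\psi[\phi]\,dy_{1:n}$. Draw $(X,Y)$ from the model and run the conditional filter with reference $X$. Summing over $x_{1:n-1}$ shows that $(X_n,Y_{1:n},S_{1:n})$ has law $w_n(x)\,\psi(ds_{1:n}|y_{1:n})\,dy_{1:n}$. Since $J=\sum_n\mathbb E\log\ell_n(X_n)$, we obtain

$$J=\sum_{n=1}^T\langle D(w_n\|a_n)\rangle_n,\qquad \langle a_n(x)\rangle_n=\langle w_n(x)\rangle_n=\mathbb P(X_n=x). \tag{4}$$

Moreover, whenever $\mathbb Ew=a$,

$$\mathbb ED(w\|a)=H(a)-\mathbb EH(w)+\mathbb E\Big[|w|\log\frac{|w|}{|a|}\Big]\ \ge\ H(a)-\mathbb EH(w), \tag{5}$$

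with equality if $|w|=|a|$ almost surely.

## 4 Two Resampling Schemes

Both schemes use only the current weights and preserve their total mass. The instructions in square brackets give the conditional version, with reference state $x^*$.

### 4.1 Dirichlet Resampling

---

**Dirichlet Resampling, width $N$**

Input: weights $a$. If $a$ is $N$-sparse, return $w=a$.

- For each $x$ with $a(x)>0$, draw an independent exponential variable $e(x)$ of rate $a(x)$. [Set $e(x^*)=0$.]
- Let $t$ be the $(N+1)$th smallest of these. Retain the $N$ states with $e(x)<t$.
- For each retained state, draw independently $c(x)=1+\mathrm{Poisson}\big(a(x)\{t-e(x)\}\big)$. [Add one to $c(x^*)$.]
- Return $w=|a|\,d$, where $d\sim\mathrm{Dirichlet}(c)$ on the retained states.

---

The first two steps are weighted sampling without replacement, as in stochastic beam search [Kool et al., 2019]. The counts are those of inverse sampling [Pathak, 1964]. With the last step, the output is an exact draw from a neutral Wright–Fisher diffusion stopped when $N$ types remain. In a change-point model the filter needs $O(NT)$ predictive densities and standard random variates.

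### 4.2 Restart Resampling

---

**Restart Resampling, width $M\ge2$**

Input: weights $a$. If $a$ is $M$-sparse, return $w=a$.

- Let $\lambda$ be the $(M+1)$th largest entry of $a$. Set $u=\min(a,\lambda)$, $v=a-u$ and $\eta=|u|/|a|$.
- Restart with probability $\eta$. [Use probability $u(x^*)/a(x^*)$ instead.]
- If there is no restart, return $w=v/(1-\eta)$.
- Otherwise draw $\xi,\xi'$ independently from $u/|u|$. [Set $\xi=x^*$.] Return $w=|a|(\delta_\xi+\delta_{\xi'})/2$.

---

The subtraction of a common amount is borrowed from the counting algorithm of Misra and Gries [1982]. The restart makes it unbiased, and the second draw allows PG to leave the reference state.

## 5 Validity and Efficiency of the Algorithms

### 5.1 Validity

Let $\theta$ have a proper prior, and let $\bar J$ be the prior mean of the cost $J(\theta)$. Write $R=\hat p_\theta(y)/p_\theta(y)$.

**Proposition 1.**

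1. *Both schemes satisfy (2), and their conditional versions are as stated. For every record with positive finite marginal likelihood, PMMH and PG leave invariant a law whose $(\theta,X)$ marginal is the posterior. At width at least two, one PG path update can reach every path of positive posterior probability.*
2. *Draw $(\theta,Y)$ from the model. For any scheme, the unconditional filter satisfies $\mathbb E|R-1|\le(2\bar J)^{1/2}$. The mean stationary acceptance rate of PMMH is at least that of the exact marginal sampler with the same proposal, minus $(2\bar J)^{1/2}$. The mean relative entropy of $m$ stationary PG sweeps with respect to $m$ stationary exact block Gibbs sweeps is at most $m\bar J$.*

### 5.2 Comparison with the Best Scheme

**Theorem 1.** *For every finite hidden chain and all $T,N\ge1$, Dirichlet resampling of width $N$ satisfies*

$$J\le(2N-1)\,J_N^*.$$

*In a change-point model it satisfies $J\le N\,J_N^*$.*

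There is no additive term. The bound therefore applies both when $J_N^*$ tends to zero and when it grows linearly with $T$. With more particles the factor can be much smaller.

**Theorem 2.** *For every finite hidden chain, all $T,N\ge1$, $M\ge2N$ and $0<\varepsilon\le1$, restart resampling of width $M$ satisfies*

$$J\le\frac{\log\{(M+1)/\varepsilon\}}{\log\{(M+1)/(2N)\}}\,J_N^*+\varepsilon T.$$

*In particular, if $M=4N^2$ then $J\le2(1+r)J_N^*+TM^{-r}$ for every $r\ge0$.*

The algorithm depends on neither $N$ nor $\varepsilon$.

**Theorem 3.** *Let $2\le N\le M$ and $L\ge1$. For every model-free scheme of width $M$ there is a change-point model with time-dependent hazards and $T\le4M(L+1)$ in which*

$$J\ge\frac{L\log2}{2}-\log M,\qquad J_N^*\le\frac{L\log(8M/N)}{\lfloor\log_2N\rfloor}.$$

Letting $L\to\infty$ gives the lower bound stated in the introduction. A factor that stays bounded as $N$ grows thus requires $M\ge N^{1+c}$ for some $c>0$ and all large $N$.

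For $4N\le M\le N^2$ and $\varepsilon=M^{-2}$, Theorems 2 and 3 match. The best factor available to a model-free scheme, with additive term $T/M^2$, is of order

$$\frac{\log N}{\log(M/N)}.$$

Indeed, in this range $M\ge16$, so the additive term in the example of Theorem 3 is at most $(L+1)/4$, and $1/4<(\log 2)/2$.

## 6 Examples

### 6.1 Renewal Priors

Take the model of [WAD] at a fixed $\theta$, with an arbitrary segment likelihood. Let $\Lambda$ be a segment length drawn from the prior, and suppose that $q_N=\mathbb E(\Lambda-N)_+\le1$.

Consider the following scheme of width $N$. When there are $N+1$ candidates, let $t$ be the normalised weight of the oldest. Keep only that candidate with probability $t$, and only the others with probability $1-t$, preserving the total mass. The step costs at most $|a_n|\,t\log(e/t)$.

The oldest candidate $x$ satisfies $n-x>N$, and

$$\mathbb P(n-X_n>N)\le\sum_{j>N}\mathbb P(\Lambda\ge j)=q_N.$$

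By (4) and Jensen's inequality, $J_N^*\le Tq_N\log(e/q_N)$. Theorem 1 then gives, for Dirichlet resampling,

$$J\le NTq_N\log(e/q_N).$$

For fixed geometric or negative binomial priors, the families used in [WAD], $N=O(\log T)$ therefore makes $J$ tend to zero whatever the segment likelihood.

### 6.2 Failure of One-Step Optimal Resampling

**Proposition 2.** *Let $N\ge4$, $M\ge3$, $L\ge1$ and $q=1/(L+M-1)$. There is a time-dependent change-point model with $T=M-1+(N-1)L$ and $J_N^*\le qM\log M$, in which the Fearnhead–Clifford scheme of width $M$ has*

$$\mathbb P(\hat p=0)=Lq\Big(1-\frac1{N-2}\Big),\qquad J=Lq\log(N-2).$$

*Proof.* Put $g=N-2$. Only state $0$ can change. During the first $M-1$ steps it passes prior mass $q$ to each of $M-2$ new states, which we call early. There follow $L$ rounds of $g+1$ steps. In each of the first $g$ steps of a round, state $0$ passes mass $q/g$ to a new state. At the last step of the round, $Y_n=X_n$ if $X_n$ was created in that round. In all other cases $Y_n=0$. State $0$ always keeps prior mass at least $q$.

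While the observations are zero, state $0$ and the early states have weights at least $q$. When a round creates its $j$th state, $2\le j\le g$, the Fearnhead–Clifford threshold is $jq/g\le q$. Hence those $M-1$ states are always retained, and the new states compete for one place. After the $g$th, one of them remains, uniformly chosen and with weight $q$.

Each round therefore contributes $q\log g$ to (4). A nonzero observation occurs with probability $Lq$, and it names a discarded state with conditional probability $1-1/g$.

A scheme of width $N$ can instead keep one early state, repeatedly choosing between two of them in proportion to their weights and pooling their mass. The total cost is $q(M-2)\log(M-2)$. It then has room for state $0$ and all $g$ states of each round. ∎

Fix $N$ and let $M\log M=o(T)$. The Fearnhead–Clifford estimate is then zero with limiting probability $1-1/(N-2)$. By Theorem 1 and Proposition 1, Dirichlet resampling with only $N$ particles has $\mathbb E|R-1|\to0$.

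## 7 Discussion

One-step optimality gives no guarantee over a long record, because states of moderate weight can occupy the particle budget indefinitely. The two schemes above avoid this, and they compete with every unbiased on-line scheme without any stability assumption on the model.

The results have several limits. Validity holds record by record, but the efficiency bounds are averages under the model. The cost $J$ combines likelihood noise with the information that the particles carry about the reference path, and we do not claim near-optimality for either part alone. Nor do we claim that the new schemes improve on Fearnhead–Clifford resampling in every model. The examples in Theorem 3 and Proposition 2 are time-dependent, so better factors may hold for homogeneous renewal models. Finally, at equal width and with no additive term, the best model-free factor for change-point models lies between a multiple of $\log N$ and $N$. We have not closed this gap.

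## 8 Appendix

### 8.1 The Value Function

Fix $N$. The following functions are defined on nonnegative vectors indexed by $E_n$, and they depend on $y_{1:n}$. Set $U_T=0$ and, backwards in $n$,

$$G_n(a)=\sup\Big\{\sum_b(H-U_n)(v_b)\ :\ a=\sum_bv_b,\ \ v_b\ge0\text{ and }N\text{-sparse}\Big\},$$

$$F_n=H-G_n,\qquad U_{n-1}(w)=\int F_n(wK_n)\,dy_n.$$

The sums over $b$ are finite. All these functions are homogeneous of degree one, so for them concavity is equivalent to superadditivity.

We need a form of the data processing inequality. For any kernel $K$ normalised as in (1),

$$w\mapsto H(w)-\int H(wK)\,dy\quad\text{is concave.} \tag{6}$$

To see this, let $w=w'+w''$ have unit mass. Draw $X$ from $w$, let $B$ indicate the summand it came from, and draw $(X',Y)$ from $K(X,\cdot)$. Then

$$H(w)-H(w')-H(w'')=I(B;X)\ge I(B;X'|Y)=\int\{H(wK)-H(w'K)-H(w''K)\}\,dy.$$

**Lemma 1.** *The functions $U_n$, $H-U_n$, $F_n$ and $G_n$ are finite, continuous and concave. We have $0\le U_n\le F_n$, and $U_n=F_n$ on $N$-sparse vectors. Every $a$ is a finite sum of nonnegative $N$-sparse vectors $v_b$ such that*

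$$G_n(a)=\sum_bG_n(v_b). \tag{7}$$

*Proof.* Suppose that $U_n$ and $H-U_n$ are concave and that $0\le U_n(w)\le C_n|w|$, where $C_n$ does not depend on the data. This holds for $n=T$.

Superadditivity of $H-U_n$ gives $G_n\le H-U_n$, with equality on $N$-sparse vectors. This is the comparison of $F_n$ with $U_n$. Splitting $a$ into single atoms gives $F_n(a)\le(C_n+\log|E_n|)|a|$. Concatenating decompositions shows that $G_n$ is superadditive.

Every decomposition can be written as $v_b=aq_b$, a pointwise product, where the $q_b$ are nonnegative and $N$-sparse and $\sum_bq_b\equiv1$. Hence

$$F_n(a)=\inf_q\Big\{H\big((|aq_b|)_b\big)-\sum_xa(x)H\big((q_b(x))_b\big)+\sum_bU_n(aq_b)\Big\}. \tag{8}$$

The family of admissible $q$ does not depend on $a$, and each expression in braces is concave in $a$. So $F_n$ is concave.

It follows that $U_{n-1}$ is concave and satisfies a bound of the required form. Also,

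$$(H-U_{n-1})(w)=H(w)-\int H(wK_n)\,dy_n+\int G_n(wK_n)\,dy_n$$

is concave by (6). This completes the induction.

A finite concave function on a closed orthant is lower semicontinuous [Rockafellar, 1970, Theorem 10.2]. Two such functions with continuous sum $H$ are both continuous. At each stage the infimum in (8) may therefore be restricted to rational $q$, which gives measurability in the data.

Finally, the graph of $H-U_n$ over the $N$-sparse probability vectors is compact, and so is its convex hull. The supremum defining $G_n$ is therefore attained, which gives (7). ∎

For any scheme define

$$\Delta_n=F_n(a_n)-\mathbb E_\psi[F_n(w_n)\mid y_{1:n},S_{1:n-1}].$$

**Lemma 2.** *Every scheme, of any width, satisfies $\sum_n\langle\Delta_n\rangle_n\le J_N^*$.*

*Proof.* By definition, $\langle F_n(a_n)\rangle_n=\langle U_{n-1}(w_{n-1})\rangle_{n-1}$. Since $F_n\ge U_n$, telescoping gives $\sum_n\langle\Delta_n\rangle_n\le U_0(\delta_0)$, with equality for schemes of width $N$.

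By (5) and Jensen's inequality for $G_n=H-F_n$, the conditional mean of $D(w_n\|a_n)$ is at least $\Delta_n$. By (4), every scheme of width $N$ therefore has $J\ge U_0(\delta_0)$. Hence $U_0(\delta_0)\le J_N^*$. ∎

It remains to bound the cost of one resampling step by a multiple of $\Delta_n$, using only the properties in Lemma 1. We write $F$ and $G$ for $F_n$ and $G_n$.

### 8.2 Proof of Theorem 1

Consider a face of the orthant on which exactly $k$ coordinates $z_1,\dots,z_k$ are positive. Let $\mathcal L=\sum_{i=1}^kz_i\,\partial^2/\partial z_i^2$.

**Lemma 3.** *On this open face, $F$ has locally bounded weak second derivatives, and*

$$\mathcal LH=-(k-1),\qquad \mathcal LF\le-\Big\lfloor\frac{k-1}{N}\Big\rfloor\quad\text{almost everywhere.}$$

*Proof.* We have $\partial_i\partial_jH=1/|z|-\mathbf 1\{i=j\}/z_i$, which gives the first identity.

Since $F$ and $G$ are concave and sum to $H$, their distributional Hessians lie between $\nabla^2H$ and $0$. Both functions therefore have locally Lipschitz gradients and are twice differentiable almost everywhere. Fix a point $z$ where they are, and put $Z=\mathrm{diag}(z)$ and $\Gamma=-Z^{1/2}\nabla^2G(z)Z^{1/2}$. Then

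$$0\preceq\Gamma\preceq-Z^{1/2}\nabla^2H(z)Z^{1/2}\preceq I.$$

Take a decomposition $z=\sum_bv_b$ satisfying (7), and let $v=\sum_b\beta_bv_b$ with all $|\beta_b|<1$. By superadditivity,

$$G(z+v)+G(z-v)\ge\sum_b(1+\beta_b)G(v_b)+\sum_b(1-\beta_b)G(v_b)=2G(z).$$

Concavity gives the reverse inequality. The semidefinite form $\nabla^2G(z)$ therefore vanishes on the span of the $v_b$.

Choose a basis of this span from among the $v_b$. The span contains $z$, so the supports of the basis vectors cover all $k$ coordinates. Each is $N$-sparse, so there are at least $\lceil k/N\rceil$ of them. Thus

$$-\mathcal LG=\operatorname{tr}\Gamma\le\operatorname{rank}\Gamma\le k-\lceil k/N\rceil.$$

Subtracting this from $-\mathcal LH=k-1$ gives $-\mathcal LF\ge\lceil k/N\rceil-1=\lfloor(k-1)/N\rfloor$. ∎

Suppose that $a$ has more than $N$ nonzero entries. Let $A_s(x)$ be independent diffusions, absorbed at zero, with

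$$dA_s(x)=\sqrt{2A_s(x)}\,dB_s(x),\qquad A_0(x)=a(x).$$

On each face their generator is $\mathcal L$. We use the classical transition law [Feller, 1951]: $A_s(x)$ is distributed as a sum of a $\mathrm{Poisson}(a(x)/s)$ number of independent exponential variables of mean $s$. In particular $\mathbb P(A_s(x)=0)=e^{-a(x)/s}$, so the absorption times of the positive coordinates are almost surely finite and distinct. Let $\sigma$ be the first time at which only $N$ coordinates are positive.

**Lemma 4.** *The output of Dirichlet resampling has the law of $|a|A_\sigma/|A_\sigma|$.*

*Proof.* The absorption times have the joint law of the variables $1/e(x)$. So $\sigma$ and the set of survivors have the joint law of $1/t$ and the retained set.

Condition on the survivors and on $\sigma=s$, which is the absorption time of a coordinate outside that set. By independence, the surviving coordinates are independent, and each has the law of $A_s(x)$ conditioned to be positive. This is a gamma law with scale $s$, whose shape is $\mathrm{Poisson}(a(x)/s)$ conditioned to be nonzero.

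In the algorithm, regard $e(x)$ as the first point of a Poisson process of rate $a(x)$. Then $c(x)$ is the number of its points in $[0,t]$. Given $t=1/s$ and the retained set, these counts are independent with the same conditioned Poisson laws. Normalising independent gamma variables with a common scale gives the Dirichlet law. ∎

Choose $\rho$ such that $\rho\lfloor(k-1)/N\rfloor\ge k-1$ for every $k$ from $N+1$ up to the support size of $a$. The value $\rho=2N-1$ always works: if $j=\lfloor(k-1)/N\rfloor\ge1$, then

$$k-1\le(j+1)N-1\le j(2N-1).$$

In a change-point model $a_n$ is $(N+1)$-sparse, so $\rho=N$ works.

Let $\phi=\rho F-H$ and $\tilde\phi(z)=\phi(z)/|z|$. The function $\tilde\phi$ is bounded, and it is continuous away from the origin. Euler's identity $\sum_iz_i\partial_i\phi=\phi$ and Lemma 3 give

$$\mathcal L\tilde\phi=\frac{\mathcal L\phi}{|z|}\le0$$

almost everywhere on every open face with more than $N$ coordinates.

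Convolve $\tilde\phi$, within such a face, with a mollifier of radius $r$. The second derivatives of $\tilde\phi$ are locally bounded and the coefficients of $\mathcal L$ are Lipschitz. So the smoothed function $\tilde\phi_r$ satisfies $\mathcal L\tilde\phi_r\le O(r)$, uniformly on compact subsets. Applying Itô's formula and letting $r\to0$ shows that $\tilde\phi(A_s)$, stopped on leaving any compact subset of the face, is a supermartingale.

By continuity and bounded convergence this extends up to the next absorption time. The strong Markov property, applied on the successive faces, gives $\mathbb E\tilde\phi(A_\sigma)\le\tilde\phi(a)$. By Lemma 4 this says that $\mathbb E\phi(w)\le\phi(a)$. Since $|w|=|a|$, the equality case of (5) yields

$$\mathbb ED(w\|a)=H(a)-\mathbb EH(w)\le\rho\,\{F(a)-\mathbb EF(w)\}.$$

The same inequality is trivial when $a$ is $N$-sparse. Summing it by (4) and applying Lemma 2 gives $J\le\rho J_N^*$. ∎

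### 8.3 Proof of Theorem 2

Consider a step at which $a$ is not $M$-sparse. By homogeneity take $|a|=1$. Put $h=H(u)/\eta$. Every entry of $u/\eta$ is at most $1/(M+1)$, so $h\ge\log(M+1)$.

Without a restart, $w/a\le1/(1-\eta)$. With a restart, $w/a\le1/u$ and the conditional mean of $w$ is $u/\eta$. Hence

$$\begin{aligned}\mathbb ED(w\|a)&\le(1-\eta)\log\frac1{1-\eta}+\sum_xu(x)\log\frac1{u(x)}\\&\le\eta\log\frac e\eta+\eta h\ \le\ \varepsilon+\eta\Big(h+\log\frac1\varepsilon\Big).\end{aligned} \tag{9}$$

The last step bounds the concave function $\eta\log(e/\eta)$ by its tangent at $\varepsilon$.

Define the linear function $f(z)=\sum_xz(x)F(\delta_x)$. Since $G(\delta_x)=-F(\delta_x)$, superadditivity of $F$ and of $G$ gives $f\le F\le f+H$. The upper bound implies

$$\mathbb EF(w)\le F(v)+f(u)+\eta\log2.$$

Now decompose $u=\sum_bv_b$ as in (7). The lower bound $F\ge f$, together with $H(v_b)\le|v_b|\log N$, gives $G(u)\le\eta\log N-f(u)$. Therefore

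$$F(a)\ge F(v)+F(u)\ge F(v)+f(u)+\eta(h-\log N).$$

Combining the last two displays,

$$F(a)-\mathbb EF(w)\ge\eta\{h-\log(2N)\}. \tag{10}$$

The ratio $\{h+\log(1/\varepsilon)\}/\{h-\log(2N)\}$ decreases in $h$ for $h>\log(2N)$, so it is at most its value $\rho$ at $h=\log(M+1)$. By (9) and (10), each step has conditional mean cost at most $\rho\Delta_n+\varepsilon|a_n|$. Equation (4) and Lemma 2 give the first claim.

For the second, take $\varepsilon=M^{-r}$ and note that $(M+1)/(2N)\ge(M+1)^{1/2}$ when $M=4N^2$. ∎

### 8.4 Proof of Theorem 3

Let $d=\lceil\log_2M\rceil+1$ and $h=\lfloor\log_2N\rfloor$. The observations are constant. No change occurs in the first $2^d$ steps, after which we label the states $0,\dots,2^d-1$ by the elements of $\mathbb F_2^d$.

There follow $L$ rounds, determined by nonzero vectors $b_1,\dots,b_L\in\mathbb F_2^d$. Round $j$ treats each of the $2^{d-1}$ pairs of labels $\{z,z+b_j\}$ in two steps. In the first, both states of the pair change with probability one, and so merge into a new state. In the second, that state changes with probability $1/2$. The two resulting states receive the labels $z$ and $z+b_j$. All other hazards are zero.

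This is a change-point model with $T=2^d(L+1)\le4M(L+1)$. On labels, round $j$ acts by the kernel $P_j$ that adds $b_j$ with probability $1/2$.

*Upper bound on $J_N^*$.* Divide the rounds into blocks of $h$, the last possibly shorter. For each block choose an $h$-dimensional subspace containing its vectors $b_j$. Just before the block, select a coset of this subspace in proportion to its weight, discard the other cosets and restore the total mass.

The weights then remain $2^h$-sparse throughout the block. The first selection is free, because the initial state is known. Each later one costs at most $(d-h)\log2\le\log(8M/N)$, and there are at most $L/h$ of them.

*Lower bound on $J$.* Draw the $b_j$ independently and uniformly from the nonzero vectors. Let $w^{(j)}$ be the weights of the model-free scheme after round $j$, indexed by labels.

For a time $n$ in round $j$, let $Q_n$ be the product of the remaining kernels of that round. By (5), (6) and Jensen's inequality, the step at time $n$ costs at least $\mathbb E[H(a_nQ_n)-H(w_nQ_n)]$. These terms telescope, so round $j$ costs at least

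$$\mathbb E\big[H(w^{(j-1)}P_j)-H(w^{(j)})\big]. \tag{11}$$

For $w$ of unit mass, $H(wP_j)-H(w)$ is the mutual information between the new label and the fair coin that decides whether $b_j$ is added. The new label determines the coin whenever the old label $z$ has $w(z+b_j)=0$. By homogeneity, for every $w$,

$$H(wP_j)-H(w)\ge\log2\sum_zw(z)\,\mathbf 1\{w(z+b_j)=0\}.$$

Because the scheme is model-free, $w^{(j-1)}$ is independent of $b_j$. It is also $M$-sparse. For each $z$ in its support, the indicator therefore has conditional mean at least $1-(M-1)/(2^d-1)\ge1/2$.

Sum (11) over $j$, using $\mathbb E|w^{(j)}|=1$, $H(w^{(0)})=0$ and $\mathbb EH(w^{(L)})\le\log M$. The mean of $J$ over $b_{1:L}$ is at least $(L/2)\log2-\log M$, so some choice of $b_{1:L}$ attains this bound. ∎

### 8.5 Proof of Proposition 1

**1.** For Dirichlet resampling, superpose the Poisson processes used in Lemma 4. Their labels form an independent sequence with law $a/|a|$, and $c$ counts the labels seen before the $(N+1)$th distinct one appears. Given $c$, all orderings of these labels are equally likely. The first label is therefore $x$ with conditional probability $c(x)/|c|=\mathbb E[d(x)\mid c]$. Averaging proves (2).

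Tilting the law of $(c,d)$ by $w(x^*)/a(x^*)$ has two effects. The counts are conditioned on the first label being $x^*$, which by the memoryless property amounts to setting $e(x^*)=0$. Given the counts, $\mathrm{Dirichlet}(c)$ becomes $\mathrm{Dirichlet}(c+\delta_{x^*})$. This is the stated conditional version.

For restart resampling, $\mathbb Ew=v+u=a$. After tilting, no restart has probability $v(x^*)/a(x^*)$. On a restart, one of the two draws equals $x^*$ and the other keeps its law.

PMMH is a Metropolis–Hastings algorithm for $p(\theta|y)\Pi_y$. Its proposal draws $\theta$, then $S$ from $\psi$, then $X$ from $\gamma/\hat p$, and proposals with $\hat p=0$ are rejected. The density of $\Pi_y$ with respect to the last two draws is $R$, which gives the usual acceptance ratio. PG samples $S$ given $(\theta,X)$, then $X$ given $(\theta,S)$, then $\theta$ given $X$. Both therefore preserve the posterior.

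At width at least two, either conditional scheme retains any given state of positive weight, alongside the reference, with positive probability. By induction on $n$, any path of positive posterior probability can receive positive mass under $\gamma$.

**2.** Draw $(\theta,X,Y)$ from the model and $S$ from the conditional filter. The chain rule for relative entropy gives

$$\bar J=\mathbb E\log R+I(X;S\mid\theta,Y),$$

and both terms are nonnegative. The first is the mean relative entropy of $R\,\psi$ with respect to $\psi$. Pinsker's inequality therefore gives $\mathbb E|R-1|\le(2\bar J)^{1/2}$ for the unconditional filter.

For a proposal density $q$, let $\alpha=p(\theta|y)q(\theta'|\theta)$ and $\alpha'=p(\theta'|y)q(\theta|\theta')$. The stationary acceptance rate of PMMH is $\iint\mathbb E\min(\alpha R,\alpha'R')\,d\theta\,d\theta'$, where $R$ and $R'$ come from independent unconditional filters. We have

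$$\min(\alpha R,\alpha'R')\ge\min(\alpha,\alpha')-\alpha(1-R)_+-\alpha'(1-R')_+.$$

After integrating and averaging over $Y$, the loss relative to the exact sampler is at most $2\mathbb E(1-R)_+=\mathbb E|R-1|$. A comparison of this type appears in Andrieu and Vihola [2015].

Finally, PG and the exact block Gibbs sampler differ only in the path update $X\to X'$. At stationarity each sweep contributes $I(X;X'\mid\theta,Y)$ to the mean relative entropy. Given $(\theta,Y)$, the new path depends on $X$ only through $S$, so this is at most $I(X;S\mid\theta,Y)\le\bar J$. ∎

## References

C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Statist. Soc. B*, 72:269–342, 2010.

C. Andrieu and M. Vihola. Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. *Ann. Appl. Probab.*, 25:1030–1077, 2015.

R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

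F. Cérou, P. Del Moral and A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.*, 47:629–649, 2011.

G. Duran-Martin. A predictive view on streaming hidden Markov models. arXiv:2604.09208, 2026.

P. Fearnhead and P. Clifford. On-line inference for hidden Markov models via particle filters. *J. R. Statist. Soc. B*, 65:887–899, 2003.

P. Fearnhead and Z. Liu. On-line inference for multiple changepoint problems. *J. R. Statist. Soc. B*, 69:589–605, 2007.

W. Feller. Diffusion processes in genetics. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 227–246, 1951.

A. Finke, A. M. Johansen, A. Lee and L. M. Murray. Resampling in conditional SMC algorithms. arXiv:2606.25603, 2026.

W. Kool, H. van Hoof and M. Welling. Stochastic beams and where to find them. *Proc. ICML*, 2019.

Y. Li, W. Wang, K. Deng and J. S. Liu. Stratification and optimal resampling for sequential Monte Carlo. *Biometrika*, 109:181–194, 2022.

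J. Misra and D. Gries. Finding repeated elements. *Sci. Comput. Program.*, 2:143–152, 1982.

P. K. Pathak. On inverse sampling with unequal probabilities. *Biometrika*, 51:185–193, 1964.

P. Raghavan and M. Snir. Memory versus randomization in on-line algorithms. *IBM J. Res. Dev.*, 38:683–707, 1994.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM*, 28:202–208, 1985.

J. Weare and R. J. Webber. Randomly sparsified Richardson iteration: a dimension-independent sparse linear solver. arXiv:2309.17270, 2023.

[WAD] N. Whiteley, C. Andrieu and A. Doucet. Bayesian computational methods for inference in multiple change-points models. Manuscript.

Z. Yang, P. Fearnhead and D. Grose. Bagel: a fast Bayesian online changepoint detection algorithm for linear models via posterior merging. arXiv:2611.03230, 2026.
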